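# A complete class of level adjustments for selective risk control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure is the fixed point iteration of the Benjamini–Yekutieli (BY) procedure, which corrects for selecting $k$ of $m$ tasks by multiplying the nominal level $q$ by $k/m$. Conditional inference multiplies it instead by the selection probability $\pi$. We determine which other functions of $k$ and $\pi$ can be used. For independent tasks and weakly stable selection rules that keep at most half of them, an adjustment controls the selective risk in every problem if and only if it lies below a convex combination of these two, with a single weight for all $k$ and $\pi$. For the wider class of strategies that use a task's own data, its selection region and $k$, validity under all stable rules forces a bound of the same form for each $k<m$, with $m-k$ in place of $m$ and the sharp extra factor $(1-k^ke^{-k}/k!)^{-1}$. In the one-sided normal location problem, iterating any combination that gives BY positive weight yields BH at a level $\gamma\le q$. For strong signals, the resulting confidence bounds are asymptotically minimax among all bounds that have false coverage rate at most $q$ and exclude zero for these discoveries.

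*Keywords:* selective inference, false coverage rate, complete class, fixed point iteration, hybrid inference

## 1 Introduction

An analyst with $m$ statistical tasks often reports on only a few, chosen after looking at the data. The average loss over the reported tasks can then be far above the nominal level $q$ of the individual decisions. Two remedies are in wide use. Each limits the probability, given the data of the other tasks, that a task is both selected and answered wrongly.

**The marginal adjustment** allows $qk/m$, where $k$ is the number of selected tasks. This is the BY procedure (Benjamini and Yekutieli, 2005).

**The conditional adjustment** allows $q\pi$, where $\pi$ is the probability that the task is selected (Weinstein, Fithian and Benjamini, 2013; Fithian, Sun and Taylor, 2014).

Gao, Hu and Zhao (2024) built a general theory on the first remedy. They observed that applying BY repeatedly produces the BH procedure (Benjamini and Hochberg, 1995). They then showed that, for independent tasks and stable selection, the same iteration controls the average of any bounded loss. Their construction is modular, so a better adjustment could lead to a better final procedure.

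This article asks which functions of $k$ and $\pi$ can take the place of $qk/m$. For independent tasks, and weakly stable rules that select at most $m/2$ of them, the answer is exact. Every such function that guarantees risk control lies below
$$
(1-\lambda)\,q\pi+\lambda\,\frac{qk}{m}\qquad\text{for a single }\lambda\in[0,1].\tag{1}
$$
We call (1) a *hybrid* adjustment. We begin by showing what the hybrids do in the simplest model.

### 1.1 A family of iterations that end at the BH procedure

Let $X_i\sim N(\theta_i,1)$, $i\in[m]=\{1,\dots,m\}$, be independent. Let $P_i=\Phi(X_i)$ be the p-value for $H_i:\theta_i\ge0$, and write $z(p)=\Phi^{-1}(1-p)$. BH at level $\gamma$ rejects the $I$ smallest p-values, where $I$ is the largest $j$ with $P_{(j)}\le\gamma j/m$, or $0$ if there is none. If intervals $(-\infty,U_i)$ are reported for $i\in\mathcal S$, their false coverage rate is
$$
\mathrm{FCR}=\mathbb E_\theta\left[\frac{\sum_{i\in\mathcal S}1\{\theta_i\ge U_i\}}{1\vee|\mathcal S|}\right].
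$$

Throughout, $0<q<1$. It is convenient to describe the weight $\lambda$ by the two numbers
$$
a=(1-\lambda)q,\qquad \gamma=\frac{\lambda q}{1-a},\qquad\text{so that}\qquad(1-a)(1-\gamma)=1-q.\tag{2}
$$
Suppose $\lambda>0$, and suppose $k$ tasks were selected for having $X_i\le c$. The hybrid upper bound $U(x,c,k)$ for an observation $x\le c$ is the unique solution $\vartheta$ of
$$
\Phi(x-\vartheta)=a\,\Phi(c-\vartheta)+(1-a)\gamma k/m.\tag{3}
$$
For $\lambda=1$ this is the BY bound $x+z(qk/m)$. Now compute these bounds, discard the tasks whose intervals contain zero, and repeat.

**Proposition 1.** *In the normal location problem, let $0<\lambda\le1$ and $\tau_1=1$, and define*
$$
\mathcal S^t=\{i:P_i\le\tau_t\},\qquad U_i^t=U\big(X_i,\Phi^{-1}(\tau_t),|\mathcal S^t|\big),\qquad \tau_{t+1}=a\tau_t+(1-a)\gamma|\mathcal S^t|/m.
$$
*Then $\mathcal S^{t+1}=\{i\in\mathcal S^t:U_i^t\le0\}$, and the bounds at each fixed step have FCR at most $q$. For all large $t$, $\mathcal S^t$ is the rejection set $\mathcal S$ of BH at level $\gamma$. The limiting bounds*
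$$
U_i^{\mathrm h}=U\big(X_i,\Phi^{-1}(\gamma|\mathcal S|/m),|\mathcal S|\big),\qquad i\in\mathcal S,\tag{4}
$$
*satisfy $U_i^{\mathrm h}\le0$ and have FCR at most $q$.*

The conditional part of (1) thus damps the BY iteration and lowers the level of its limit from $q$ to $\gamma$. In return, it shortens the intervals for strong signals. Take $q=0.1$ and suppose one task in a thousand is selected. BY places the bound about $3.7$ above the observation, however strong the signal. With $\gamma=0.09$, the distance for a strong signal is at most about $2.3$, whatever fraction is selected.

### 1.2 Related work, contributions, and organization

Combining the two adjustments is not a new idea. Andrews, Kitagawa and McCloskey (2024) introduced hybrids of simultaneous and conditional intervals for a selected winner, with the split of the level in (2). McCloskey (2024) extended them to model selection, and Sood (2024) expressed them through p-values. The validity of (1) is an easy analogue for average losses. Our contribution is the converse.

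Benjamini and Bogomolov (2014) extended BY to general error measures. Reid, Taylor and Tibshirani (2017) studied conditional intervals after BH. Weinstein and Yekutieli (2020) traded sign determination against length by changing the marginal interval while keeping the BY level. Knowledge of a particular selection rule can give further gains (Goeman and Solari, 2024; Zrnic and Fithian, 2024), whereas our adjustments must work for a whole class of rules.

The closest admissibility result is that of Xu, Wang and Ramdas (2024) for the e-BY procedure, which concerns e-value intervals under arbitrary dependence and selection. Complete classes are also known for false discovery proportion bounds (Goeman, Hemerik and Solari, 2021) and for false discovery rate control with e-values (Sun and Wang, 2026). We know of no earlier characterization of a class that contains both the marginal and the conditional adjustment.

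We prove three lower bounds, all for independent tasks, which allow the decisions progressively more freedom.

1. Among adjustments that depend on $(k,\pi)$, the hybrids are exactly the maximal valid ones for weakly stable rules selecting at most $m/2$ tasks (Section 2).
2. A strategy that uses a task's own data, its whole selection region and $k<m$, and that is valid for all stable rules, obeys a hybrid bound for each $k$. The bound has $m-k$ in place of $m$ and a sharp extra factor of size $1+O(k^{-1/2})$ (Section 3).
3. In the normal location problem, the bounds (4) are asymptotically minimax for strong signals among all bounds that have FCR at most $q$ and exclude zero for the discoveries of BH at level $\gamma$. The competing bounds may use all the data (Section 4).

Section 5 discusses what remains open. Additional examples and the technical proofs are in the Supplementary Materials.

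## 2 A complete class of level functions

### 2.1 Selective risks and level functions

We use the compound decision setting of Gao, Hu and Zhao (2024). Under each $\mathbb P_\theta$, the data $X_0,X_1,\dots,X_m$ are independent. Task $i$ has data $X_i$, and $X_0$ is auxiliary. We write $X_{-i}$ for all the data except $X_i$.

A selection rule returns a set $\mathcal S\subseteq[m]$, with indicators $S_i$ and size $R$. The decision $D_i$ for task $i$ incurs a loss $\ell_i=\ell_i(D_i,\theta)\in[0,1]$. The *selective risk* is
$$
r=\mathbb E_\theta\left[\frac{\sum_{i\in\mathcal S}\ell_i}{1\vee R}\right].
$$

The *selection region* $A_i$ is the set of values of $X_i$ for which task $i$ is selected when $X_{-i}$ is held fixed. Its probability is
$$
\pi_i=\mathbb P_\theta(S_i=1\mid X_{-i}).
$$
A rule is *stable* if, for every $i$ and $X_{-i}$, the set $\mathcal S$ is constant as $X_i$ ranges over $A_i$. It is *weakly stable* if the size $R$ is constant there. We denote this common size by $R_i$, and put $R_i=1$ if $A_i$ is empty. Weak stability is the condition under which Benjamini and Yekutieli (2005) obtain the level $qR/m$. The proof of Theorem 2 of Gao, Hu and Zhao (2024) also covers it.

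**Definition 1.** Let $K\in[m]$. A *level function* is a Borel map $\alpha:[K]\times(0,1]\to[0,1]$. Given a weakly stable rule with $R\le K$, the decisions *obey* $\alpha$ if, for all $i$ and $\theta$,
$$
\mathbb E_\theta[\ell_i\mid X_{-i},S_i=1]\le\alpha(R_i,\pi_i)\quad\text{almost surely on }\{\pi_i>0\}.\tag{5}
$$
We call $\alpha$ *valid* for a class of selection rules if $r\le q$ in every problem of this form, for every $\theta$, every rule in the class and all decisions that obey $\alpha$.

The probability allowed for "selected and wrong" in Section 1 is $\pi\alpha(k,\pi)$. Since $S_i/(1\vee R)=S_i/R_i$ and $R_i$ is a function of $X_{-i}$, condition (5) gives
$$
r\le\Lambda(\alpha):=\mathbb E_\theta\left[\frac{\sum_{i\in\mathcal S}\alpha(R,\pi_i)}{1\vee R}\right].\tag{6}
$$

**Example 1 (The two adjustments).** Suppose $d_i(X_i;p)$ has risk at most $p$ for each $p$. The BY decisions $d_i(X_i;qR/m)$ satisfy $\mathbb E_\theta[S_i\ell_i\mid X_{-i}]\le qR_i/m$, so they obey $\min\{1,qk/(m\pi)\}$. Conditional inference obeys the constant function $q$.

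**Example 2 (Every level function can be attained).** In the normal location problem, let $Q_\vartheta=N(\vartheta,1)$ and use the non-coverage loss. For a selected task, report the set
$$
\left\{\vartheta:\ \frac{Q_\vartheta(A_i\cap(-\infty,X_i])}{Q_\vartheta(A_i)}>\alpha\big(R,Q_\vartheta(A_i)\big)\right\},
$$
or the whole line if $A_i$ is Lebesgue null. At $\vartheta=\theta_i$ the ratio is uniform given $X_{-i}$ and $S_i=1$. Hence (5) and (6) hold with equality. In particular, the dependence of $\pi_i$ on the unknown parameter is no obstacle to using $\alpha$.

### 2.2 From validity to the hybrid form

The level function of the hybrid (1) is
$$
h_\lambda(k,\pi)=\min\left\{1,\ q\left(1-\lambda+\lambda\frac{k}{m\pi}\right)\right\}.
$$

**Theorem 1.** *Consider independent tasks, with $m\ge2$ and $0<q<1$.*

*(a) Every $h_\lambda$, $\lambda\in[0,1]$, is valid for all weakly stable rules.*

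*(b) Let $K\le m/2$. A level function $\alpha$ is valid for the weakly stable rules that select at most $K$ tasks if and only if $\alpha\le h_\lambda$ on $[K]\times(0,1]$ for some $\lambda\in[0,1]$. The $h_\lambda$ are exactly the maximal valid level functions.*

*(c) Let $K<m/2$. If $\alpha$ is valid for the stable rules that select at most $K$ tasks, then for some $\lambda\in[0,1]$,*
$$
\alpha(k,\pi)\le q\left(1-\lambda+\lambda\frac{k}{(m-2K)\pi}\right)\quad\text{for all }k\le K,\ \pi\in(0,1].
$$

*Proof of (a).* Every selection rule satisfies
$$
\mathbb E_\theta\sum_{i\in\mathcal S}\frac1R=\mathbb P_\theta(R>0)\le1,\qquad
\mathbb E_\theta\sum_{i\in\mathcal S}\frac1{m\pi_i}=\frac1m\sum_{i=1}^m\mathbb P_\theta(\pi_i>0)\le1.\tag{7}
$$
Therefore $\Lambda(h_\lambda)\le q(1-\lambda)+q\lambda=q$. ∎

The content of (b) is that the two inequalities in (7) are the only constraints a level function can exploit. We show that the selection rule can make any two prescribed pairs $(k,\pi)$ occur with the extreme frequencies that (7) permits. It does so by generating random numbers as sums modulo one of the tasks' data. A task that contributes to a sum makes it uniform given the other tasks, while a task that does not contribute leaves it fixed. This device, familiar from hat guessing games (Butler et al., 2008), lets us prescribe each $\pi_i$ exactly.

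In particular, both BY and conditional inference are maximal in the setting of (b), and the weight $\lambda$ cannot be tuned to the number selected. Using the conditional level for one value of $k$ and the BY level $h_1$ for another does not give a valid level function.

When $K=1$, every selection rule is stable. Part (b) then classifies the level functions for inference on an arbitrarily chosen winner: the maximal ones are the hybrids of Bonferroni and conditional inference. At the other end, Example A.1 shows that the restriction on $K$ cannot simply be dropped.

### 2.3 From level functions to fixed points

Suppose we iterate a post-selection method, each time keeping the tasks whose confidence sets exclude zero. At a fixed point, every reported set excludes zero. This alone limits the number of discoveries.

**Corollary 1.** *In the normal location problem with $m\ge2$, let $\alpha$ be valid for all weakly stable rules. Consider a weakly stable rule whose selection regions have the form $\{x:x\le c_i\}$, with $c_i=c_i(X_{-i})\in[-\infty,\infty]$. Suppose the reported confidence sets obey $\alpha$ and all exclude zero. Then $\mathcal S$ is almost surely contained in the rejection set of BH at level $q$.*

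*On the event $R\le m/2$, it is almost surely contained in the rejection set of BH at level $\gamma$, where $\gamma$ is given by (2) and $\lambda$ by Theorem 1(b) with $K=\lfloor m/2\rfloor$.*

Thus, for selection by thresholds, no valid level function has a fixed point that improves on BH. Proposition 1 shows that each level $\gamma\in(0,q]$ is attained.

## 3 Strategies that use the selection region

The selection rules in the proof of Theorem 1 are not monotone in the data, and no analyst would choose them. A strategy could recognize them from the shape of $A_i$ and be more generous for ordinary regions, such as half-lines. We now bound what this can gain.

Suppose the tasks share a model $(Q_\vartheta)_{\vartheta\in\Theta}$ and a loss $\ell$ with values in $[0,1]$. Task $i$ has $X_i\sim Q_{\theta_i}$ and loss $\ell(D_i,\theta_i)$, and $\theta$ ranges over $\Theta^m$. A *local strategy* has the form
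$$
D_i=d(X_i,A_i,R).
$$
Decisions may be randomized after selection, in which case they are scored by their expected loss. For $Q_\vartheta(A)>0$, the conditional risk of the strategy is
$$
e(\vartheta,A,k)=\frac1{Q_\vartheta(A)}\int_A\ell\big(d(x,A,k),\vartheta\big)\,Q_\vartheta(dx).
$$
Finally, put $c_k=1-k^ke^{-k}/k!$. Then $c_1=1-1/e$, and $c_k\ge1-(2\pi k)^{-1/2}$ by Stirling's formula.

**Theorem 2.** *Let the tasks be independent and let $1\le k<m$. Suppose a local strategy has selective risk at most $q$ for every $\theta\in\Theta^m$ and every stable rule that selects exactly $k$ tasks. Then there is $\lambda_k\in[0,1]$ such that, whenever $Q_\vartheta(A)>0$,*
$$
e(\vartheta,A,k)\le\frac q{c_k}\left(1-\lambda_k+\lambda_k\frac{k}{(m-k)\,Q_\vartheta(A)}\right).\tag{8}
$$
*For each $k$ and $q\le c_k$, the factor $1/c_k$ cannot be replaced by a smaller constant independent of $m$, even in the normal location problem.*

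The bound holds in each model separately, and one weight $\lambda_k$ serves all parameters and all regions. When $k\to\infty$ and $k/m\to0$, it is the hybrid level up to a factor $1+o(1)$.

The proof needs only simple rules. They examine the tasks in a fixed order, take the first $k$ whose data fall in prespecified regions, and fill any vacancies from a reserve. This resembles selling $k$ items at sequential posted prices (Chawla et al., 2010). The constant $c_k$ is the correlation gap that Yan (2011) used to analyze such sales, and we borrow that estimate.

Unlike the weight in Theorem 1, $\lambda_k$ may have to depend on $k$; see Example A.2.

## 4 Optimal confidence bounds after the BH procedure

A local strategy cannot learn about one parameter from the others, as empirical Bayes methods do. In the normal location problem we can remove this restriction, at the price of measuring performance on strong signals.

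Fix $0<\gamma\le q<1$ and put $a=(q-\gamma)/(1-\gamma)$, as in (2). Let $\mathcal S$ be the rejection set of BH at level $\gamma$. Let $\mathcal U$ consist of all real-valued bounds $(U_i)_{i\in\mathcal S}$, measurable in the full data, such that $U_i\le0$ for $i\in\mathcal S$ and $\mathrm{FCR}\le q$ for all $\theta\in\mathbb R^m$.

For $s\in[m]$, consider $s$ strong signals among exact nulls:
$$
\Theta_{s,L}=\{\theta:\ \theta_i\le-L\text{ for }i\le s,\quad\theta_i=0\text{ for }i>s\}.
$$
We measure how far the bounds overshoot these signals, weighting the tasks as the FCR does:
$$
\mathcal E_s(U)=\lim_{L\to\infty}\ \sup_{\theta\in\Theta_{s,L}}
\frac{\mathbb E_\theta\big[\sum_{i\le s}S_i(U_i-\theta_i)_+/(1\vee R)\big]}{\mathbb E_\theta\big[\sum_{i\le s}S_i/(1\vee R)\big]}.\tag{9}
$$
For comparison, the usual bound $X_i+z(p)$ for a single task has expected overshoot
$$
\psi(p)=\mathbb E\,(Z+z(p))_+,\qquad Z\sim N(0,1).
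$$
This function is decreasing, and $\psi(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$.

**Theorem 3.** *In the normal location problem, let $s\in[m]$ and $w=1-\gamma(m-s)/m$. Every $U\in\mathcal U$ satisfies*
$$
\mathcal E_s(U)\ \ge\ \psi\left(a+(1-a)\frac{\gamma s}{mw}\right).
$$
*The hybrid bounds (4) belong to $\mathcal U$ and satisfy*
$$
\mathcal E_s(U^{\mathrm h})\ \le\ \psi\left(a+(1-a)\frac{\gamma s}{m}\right).
$$
*Moreover, for fixed $\gamma$ and $q$,*
$$
\max_{s\in[m]}\Big\{\mathcal E_s(U^{\mathrm h})-\inf_{U\in\mathcal U}\mathcal E_s(U)\Big\}\longrightarrow0\qquad\text{as }m\to\infty.
$$

The lower bound applies even to procedures designed for a known $s$, while the hybrid does not use $s$.

When $\gamma=q$, the hybrid is BY, and Theorem 3 is a converse to the observation of Gao, Hu and Zhao (2024). Iterating BY leads to BH. Conversely, suppose the intervals are to confirm the discoveries of BH at level $q$ and to have FCR at most $q$. Then their worst-case overshoot for strong signals is at least that of BY, up to $o(1)$. For $s/m\to0$ it grows like $\sqrt{2\log(m/s)}$.

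For any fixed $\gamma<q$ this growth disappears. The optimal overshoot is then at most $\psi(a)$, and tends to $\psi(a)$ as $s/m\to0$. In this sparse limit, the relation $(1-a)(1-\gamma)=1-q$ is therefore the exact trade-off between the level of the discoveries and the accuracy of their bounds.

## 5 Discussion

For independent tasks and weakly stable rules that keep at most half of them, the choice of a maximal level function reduces to one number. In the normal location problem, varying that number cannot add discoveries to BH, but it can remove the logarithmic widening of the intervals for strong signals.

Two cases of the classification remain open. We do not know the valid level functions when more than half of the tasks may be selected. We also do not know whether $m-2K$ can be replaced by $m$ in Theorem 1(c).

Theorems 1 and 2 do not cover adjustments that use more of the other tasks' data, such as an estimated null proportion (Storey, 2002). There are many of these. If nonnegative weights $w_i(X)$ sum to at most one, then under weak stability the condition
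$$
\mathbb E_\theta[S_i\ell_i\mid X_{-i}]\le qR_i\,\mathbb E_\theta[w_i(X)\mid X_{-i}]
$$
gives $r\le q$, on dividing by $R_i$, summing and taking expectations. BY has $w_i=1/m$, and conditional inference has $w_i=S_i/(1\vee R)$. Theorem 3 limits what other weights can gain for strong signals after BH. It says nothing about signals near the selection threshold.

# Supplementary Materials

## A Additional examples

**Example A.1 (Theorem 1(b) fails for $K=m=2$).** Let $q\le3/4$. Put $\alpha(1,1)=q$, $\alpha(2,1/2)=4q/3$, and $\alpha=0$ elsewhere. No hybrid dominates $\alpha$, because the first value forces $\lambda=0$ and the second exceeds $h_0=q$.

To see that $\alpha$ is valid, condition on $X_0$ and let $B_i=\{\pi_i=1,R_i=1\}$. Almost surely on $B_i$ we have $\mathcal S=\{i\}$, so $B_1\cap B_2$ is null. These events are independent, since $B_1$ depends only on $X_2$ and $B_2$ only on $X_1$. One of them, say $B_2$, is therefore null. With $\nu=\mathbb P(B_1)$,
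$$
\mathbb P(R=2,\pi_1=\tfrac12)=\tfrac12\,\mathbb P(R_1=2,\pi_1=\tfrac12)\le\tfrac12(1-\nu),\qquad \mathbb P(R=2,\pi_2=\tfrac12)\le1-\nu.
$$
Hence $\Lambda(\alpha)\le q\nu+\frac12\cdot\frac{4q}3\cdot\frac32(1-\nu)=q$.

**Example A.2 (The weight in Theorem 2 can depend on $k$).** In the normal location problem, fix $k_1\ne k_2$. When $R=k_1$, report the conditional sets of Example 2 with $\alpha=q$. When $R=k_2$, report the BY bounds. Otherwise report the whole line.

Let $N$ count the tasks with $\Phi(X_i-\theta_i)\le qk_2/m$. It is binomial with mean $qk_2$. For every stable rule,
$$
r\le q\,\mathbb P(R=k_1)+\mathbb E\left[1\{R=k_2\}\frac N{k_2}\right]\le q+\mathbb E\left(\frac N{k_2}-q\right)_+\le q+\frac12\sqrt{q/k_2}.
$$
Now let $k_1,k_2\to\infty$ with $k_j/m\to0$, so that (8) applies at level $q+o(1)$. Taking $A=\mathbb R$ forces $\lambda_{k_1}\to0$. Taking $\vartheta=0$ and $A=(-\infty,-z(qk_2/m)]$, where the conditional risk is one, forces $\lambda_{k_2}\to1$.

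This is consistent with Theorem 1, because the BY bounds do not use all of the level $h_1$ on general selection regions.

## B Technical proofs

### B.1 Section 1

**Proof of Proposition 1.** Put $\kappa=(1-a)\gamma k/m>0$. For $x\le c\le\infty$, consider
$$
g(\vartheta)=\frac{a\Phi(c-\vartheta)+\kappa}{\Phi(x-\vartheta)}.
$$
Since $\Phi$ is log-concave, $\Phi(c-\vartheta)/\Phi(x-\vartheta)$ is nondecreasing in $\vartheta$. Thus $g$ is continuous and strictly increasing, from $a+\kappa\le q<1$ to $\infty$. So (3) has a unique solution, and
$$
\vartheta\ge U(x,c,k)\iff\Phi(x-\vartheta)\le a\Phi(c-\vartheta)+\kappa.\tag{10}
$$

Let $N(\tau)=\#\{i:P_i\le\tau\}$ and $F(\tau)=a\tau+(1-a)\gamma N(\tau)/m$. The map $F$ is nondecreasing and right-continuous, and $F(1)=q$. Hence the sequence $\tau_{t+1}=F(\tau_t)$ decreases to the largest fixed point $\tau_\infty$ of $F$ in $[0,1]$. The fixed points solve $\tau=\gamma N(\tau)/m$, and the largest is the BH threshold $\gamma I/m$.

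As $N$ is a right-continuous step function, $\mathcal S^t$ equals the BH set $\mathcal S^\infty=\{i:P_i\le\tau_\infty\}$ for all large $t$. By (10) with $\vartheta=0$, we have $U_i^t\le0$ exactly when $P_i\le F(\tau_t)$. This proves the formula for $\mathcal S^{t+1}$ and, at $t=\infty$, that $U_i^{\mathrm h}\le0$.

It remains to bound the FCR for $1\le t\le\infty$. Let $\tau_t^{(i)}$ be the thresholds obtained after replacing $P_i$ by zero. They depend only on $X_{-i}$, and $\tau_t\le\tau_t^{(i)}$. If $P_i\le\tau_t^{(i)}$, induction shows that the two sequences agree up to step $t$. Hence $i\in\mathcal S^t$ if and only if $P_i\le\tau_t^{(i)}$, and in that case $\tau_t=\tau_t^{(i)}$.

So the rule $\mathcal S^t$ is stable, with $A_i=(-\infty,c]$ for $c=\Phi^{-1}(\tau_t^{(i)})$ and $\pi_i=\Phi(c-\theta_i)$. By (10), the probability of selection and non-coverage given $X_{-i}$ is
$$
\min\{\pi_i,\ a\pi_i+(1-a)\gamma R_i/m\}=\pi_i\,h_\lambda(R_i,\pi_i).
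$$
Theorem 1(a) completes the proof. ∎

At $t=\infty$ and $\theta_i=0$ we have $\pi_i=\gamma R_i/m$. This recovers the familiar identity for BH at level $\gamma$:
$$
\mathbb E_\theta\big[S_i/(1\vee R)\big]=\gamma/m\qquad\text{when }\theta_i=0.\tag{11}
$$

### B.2 Section 2

The first lemma reduces each lower bound to a statement about two points at a time. Given $u_1,u_2>0$, call masses $\nu_1,\nu_2\ge0$ *feasible* if
$$
\nu_1+\nu_2\le1,\qquad\nu_1u_1+\nu_2u_2\le1.
$$
Two kinds of feasible masses will be called *extreme*:

- **(E1)** $\nu_1=\min\{1,1/u_1\}$ and $\nu_2=0$.
- **(E2)** $u_1<1<u_2$, and both constraints hold with equality.

**Lemma B.1.** *Let $\mathcal P\subseteq(0,\infty)\times[0,\infty)$. Suppose $\nu_1v_1+\nu_2v_2\le1$ for all $(u_1,v_1),(u_2,v_2)\in\mathcal P$ and all extreme masses. Then there is $\lambda\in[0,1]$ such that $v\le1-\lambda+\lambda u$ on $\mathcal P$.*

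*Proof.* By (E1), $v\le\max\{1,u\}$ on $\mathcal P$. Let $\lambda$ be the supremum of $0$ and the ratios $(v-1)/(u-1)$ over points with $u>1$. Then $\lambda\le1$, and the claim holds whenever $u\ge1$.

For $u_1<1<u_2$, the masses in (E2) are $\nu_1=(u_2-1)/(u_2-u_1)$ and $\nu_2=(1-u_1)/(u_2-u_1)$. The hypothesis rearranges to
$$
\frac{v_2-1}{u_2-1}\le\frac{1-v_1}{1-u_1}.
$$
The right side is nonnegative, so it is at least $\lambda$. This is the claim at $(u_1,v_1)$. ∎

The following constructions take place in the normal location problem at $\theta=0$. Fix a Borel map that sends $N(0,1)$ to the uniform law on $[0,1)^3$, and let $(\xi_i,\eta_i,\zeta_i)$ be the image of $X_i$. For a proper subset $J\subset[m]$, possibly empty, define
$$
V=\sum_{i\notin J}\xi_i,\qquad W=\sum_{i=1}^m\eta_i,\qquad T=\sum_{i=1}^m\zeta_i\pmod 1.\tag{12}
$$
We use two properties of these sums.

- If $i\notin J$, then given $X_{-i}$ the triple $(V,W,T)$ is uniform on $[0,1)^3$.
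- If $i\in J$, then $V$ is a function of $X_{-i}$, and given $X_{-i}$ the pair $(W,T)$ is uniform on $[0,1)^2$.

**Lemma B.2.** *Let $k_j\in[m]$, $p_j\in(0,1]$ and $u_j=k_j/(mp_j)$ for $j=1,2$. Let $\nu_1,\nu_2$ be extreme masses, and in case (E2) assume $k_1,k_2\le m/2$. Then there are a weakly stable rule and disjoint events $B_1,B_2$, of probabilities $\nu_1,\nu_2$, with the following properties. On $B_j$ the rule selects exactly $k_j$ tasks, each with $\pi_i=p_j$. Outside $B_1\cup B_2$ it selects nothing.*

*Proof.* We will choose disjoint groups of tasks $G_1,G_2,J$, a number $f\in[0,1)$, events $B_j$ determined by $(V,W)$, and numbers $y_i=y_i(V,W)\in[0,1]$. They will have four properties.

1. $\sum_iy_i=k_j$ on $B_j$, and all $y_i$ vanish outside $B_1\cup B_2$.
2. For $i\in G_j$, $y_i$ vanishes outside $B_j$ and $\mathbb Ey_i=p_j$.
3. For $i\in J$, put $j=1$ if $V<f$ and $j=2$ otherwise. Then $y_i$ vanishes outside $B_j$, and $\mathbb E[y_i\mid V]=p_j$ unless $B_j$ is empty.
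4. All other tasks have $y_i=0$.

Given these, select by systematic sampling (Madow, 1949). Lay half-open intervals of lengths $y_1,\dots,y_m$ end to end from zero, and select task $i$ if its interval meets $T+\mathbb Z$. On $B_j$ this selects exactly $k_j$ tasks. For fixed $(V,W)$, task $i$ is selected for a set of values of $T$ of measure $y_i$.

By properties 2 and 3, once $X_{-i}$ is fixed, task $i$ can be selected on only one of the events $B_j$. So the rule is weakly stable. By the two properties of (12), the selection probability of a task selected on $B_j$ is $p_j$.

It remains to make the choices. Put $m_j=\nu_jk_j/p_j$. In case (E1), $m_1=\min\{k_1/p_1,m\}$ lies in $[k_1,m]$. In case (E2), $\nu_1+\nu_2=1$ and $m_1+m_2=m$.

*Case 1: $m_j\ge k_j$ for every $j$ with $\nu_j>0$.* This includes (E1). The condition is equivalent to $p_j\le\nu_j$. Give $G_j$ exactly $\lfloor m_j\rfloor$ tasks and let $f=m_1-\lfloor m_1\rfloor$. Let $J$ consist of one further task if $f>0$, and be empty otherwise. These groups fit inside $[m]$. In case (E2) with $f>0$, the fractional part of $m_2$ is $1-f$.

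Put $B_1=\{W<\nu_1\}$ and $B_2=\{\nu_1\le W<\nu_1+\nu_2\}$. Give the task in $J$ the value
$$
y_J=\frac{p_1}{\nu_1}1\{V<f\}1_{B_1}+\frac{p_2}{\nu_2}1\{V\ge f\}1_{B_2},
$$
omitting the second term if $\nu_2=0$. If $J$ is empty, put $y_J=0$. For $i\in G_j$, put
$$
y_i=1_{B_j}\frac{k_j-y_J}{\lfloor m_j\rfloor}.
$$
These values lie in $[0,1]$ because $y_J\le1\le k_j\le\lfloor m_j\rfloor$. Properties 1 and 3 are immediate. Property 2 follows from $\nu_jk_j=m_jp_j$ and $\mathbb E[y_J1_{B_j}]=(m_j-\lfloor m_j\rfloor)p_j$.

*Case 2: (E2) holds and $m_j<k_j$ for some $j$.* The argument will not use the order of $u_1$ and $u_2$, so we may assume $m_1<k_1$. Let $J$ consist of $k_1$ tasks, let $G_2$ contain the other $m-k_1$, and let $G_1$ be empty. Put $f=m_1/k_1=\nu_1/p_1$.

Let $B_1=\{V<f,\ W<p_1\}$, which has probability $\nu_1$, and let $B_2$ be its complement. Define
$$
y_i=1_{B_1}+p_2\,1\{V\ge f\}\quad(i\in J),\qquad
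y_i=1_{B_2}\frac{k_2-k_1p_2\,1\{V\ge f\}}{m-k_1}\quad(i\in G_2).
$$
The second expression is at most one because $k_2\le m-k_1$. It is nonnegative because $m_2>m-k_1\ge k_1$, which gives $k_1p_2\le m_2p_2=\nu_2k_2\le k_2$. Properties 1 and 3 are immediate. Finally, for $i\in G_2$,
$$
\mathbb Ey_i=\frac{m_2p_2-(1-f)k_1p_2}{m-k_1}=p_2\,\frac{m_2+m_1-k_1}{m-k_1}=p_2.\qquad∎
$$

**Proof of Theorem 1(b).** Sufficiency follows from (a). For necessity, combine a rule from Lemma B.2 with the confidence sets of Example 2. The selective risk at $\theta=0$ is exactly
$$
\nu_1\alpha(k_1,p_1)+\nu_2\alpha(k_2,p_2),
$$
so this is at most $q$. Apply Lemma B.1 to the points $\big(k/(mp),\alpha(k,p)/q\big)$ with $k\le K$ and $0<p\le1$. Together with $\alpha\le1$, it gives $\alpha\le h_\lambda$.

For maximality, it now suffices to show that no hybrid dominates another. Let $\lambda<\lambda'$. Then $h_\lambda(1,1)>h_{\lambda'}(1,1)$, while $h_\lambda(1,p)<h_{\lambda'}(1,p)<1$ for $p$ slightly below $1/m$. ∎

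**Proof of Theorem 1(c).** Take pairs $(k_j,p_j)$ with $k_j\le K$, put $u_j=k_j/((m-2K)p_j)$, and let $\nu_1,\nu_2$ be any feasible masses. Write $\alpha_j=\alpha(k_j,p_j)$, and label the pairs so that $\alpha_1\ge\alpha_2$.

Form $N_j=\lceil\nu_j/p_j\rceil$ blocks of type $j$, each containing $k_j$ tasks. The blocks can all be disjoint, since
$$
N_1k_1+N_2k_2\le(m-2K)(\nu_1u_1+\nu_2u_2)+k_1+k_2\le m.
$$
List the blocks of type 1 first. Give block $b$ the weight $\omega_b=p_j$ if it has type $j$. We assign disjoint Borel sets $\Omega_b\subseteq[0,1)^2$ to the blocks, and select block $b$ when $(V,W)\in\Omega_b$.

If the weights sum to at most one, take $J=\varnothing$ and give $\Omega_b$ area $\omega_b$. Otherwise, let $b^*\ge2$ be the first index at which the partial sum exceeds one. Take $J$ to be block $b^*$, and put
$$
f=\Big(1-\sum_{b<b^*}\omega_b\Big)\Big/\omega_{b^*},\qquad\Omega_{b^*}=[0,f)\times[0,\omega_{b^*}).
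$$
Divide the rest of the square into sets $\Omega_b$ of area $\omega_b$ for $b<b^*$. Later blocks are never selected.

The rule is stable, because a task is only ever selected together with its own block. By the properties of (12), a selected task in block $b$ has $\pi_i=\omega_b$.

A block of type 1 is selected with probability $\mu_1=\min\{1,N_1p_1\}\ge\nu_1$. Some block is selected with probability $\mu=\min\{1,N_1p_1+N_2p_2\}\ge\nu_1+\nu_2$. With the confidence sets of Example 2,
$$
q\ge(\alpha_1-\alpha_2)\mu_1+\alpha_2\mu\ge\nu_1\alpha_1+\nu_2\alpha_2.
$$
Lemma B.1 gives the result. ∎

**Proof of Corollary 1.** All $\mathbb P_\theta$ have the same null sets, so we may take $\theta=0$. Every selected task then has loss one. By (5), almost surely $\alpha(R,\pi_i)=1$ for all $i\in\mathcal S$, where $\pi_i=\Phi(c_i)\ge P_i$.

Case (E1) of Lemma B.2 has no restriction on $k$. With Example 2, it gives
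$$
\alpha(k,p)\le q\max\{1,k/(mp)\}\qquad\text{for all }k\le m.
$$
Since $q<1$, every selected task has $P_i\le\pi_i\le qR/m$. There are $R$ such tasks, so BH at level $q$ makes at least $R$ rejections and rejects all of them.

If $R\le m/2$, Theorem 1(b) gives $h_\lambda(R,\pi_i)=1$. This is equivalent to $\pi_i\le\gamma R/m$, and the same argument applies at level $\gamma$. ∎

### B.3 Section 3

**Proof of Theorem 2.** Put $n=m-k$. Take two pairs $(\vartheta_j,C_j)$ of a parameter and a region, with $p_j=Q_{\vartheta_j}(C_j)>0$. Write $e_j=e(\vartheta_j,C_j,k)$ and $u_j=k/(np_j)$. Let $\nu_1,\nu_2$ be feasible masses with $\nu=\nu_1+\nu_2>0$.

Independently give each of the first $n$ tasks type $j$ with probability $\nu_ju_j$, and leave it idle with the remaining probability. A task of type $j$ has parameter $\vartheta_j$, and it *passes* if $X_i\in C_j$. Idle tasks never pass. They and the last $k$ tasks have parameter $\vartheta_1$.

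Select the first $k$ tasks that pass. If fewer than $k$ pass, complete the selection from the last $k$ tasks in order. For each assignment of types, this is a stable rule that selects exactly $k$ tasks. A selected task of type $j$ has selection region exactly $C_j$. The risk is at most $q$ for each assignment, and hence also on average over assignments.

Under this average, the first $n$ tasks pass independently, and each passes with type $j$ with probability $\nu_jk/n$. So the number $N$ that pass is binomial with mean $\nu k$. Given the set of passing tasks, each selected one among them has expected loss $(\nu_1e_1+\nu_2e_2)/\nu$. Dropping the losses of the last $k$ tasks gives
$$
q\ge\frac{\mathbb E\min\{N,k\}}{k}\cdot\frac{\nu_1e_1+\nu_2e_2}{\nu}.\tag{13}
$$

Let $Y_\mu$ be Poisson with mean $\mu$. A Bernoulli variable is below the Poisson variable of the same mean in convex order, and this order is preserved by independent sums. Hence $\mathbb E\min\{N,k\}\ge\mathbb E\min\{Y_{\nu k},k\}$.

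The function $\mu\mapsto\mathbb E\min\{Y_\mu,k\}$ vanishes at zero and has the decreasing derivative $\mathbb P(Y_\mu<k)$, so it is concave. Its value at $k$ is $k-k\,\mathbb P(Y_k=k)=kc_k$. Therefore $\mathbb E\min\{N,k\}\ge\nu kc_k$.

Now (13) gives $c_k(\nu_1e_1+\nu_2e_2)\le q$. Lemma B.1, applied to the points $\big(k/(nQ_\vartheta(A)),\ c_k\,e(\vartheta,A,k)/q\big)$, proves (8).

For sharpness, let $M$ be binomial with parameters $m$ and $k/m$, and put $c_{k,m}=\mathbb E\min\{M,k\}/k$. Then $c_{k,m}\ge c_k\ge q$, and $c_{k,m}\to c_k$ as $m\to\infty$. In the normal location problem, when $R=k$, report $(-\infty,X_i+z(k/m))$ with probability $q/c_{k,m}$. In all other cases report the whole line.

The number of tasks with $\theta_i\ge X_i+z(k/m)$ has the law of $M$. So under every selection rule, the risk is at most
$$
\frac q{c_{k,m}}\cdot\frac{\mathbb E\min\{M,k\}}k=q.
$$
For $\vartheta=0$ and $A=(-\infty,-z(k/m)]$, we have $Q_0(A)=k/m$ and $e(0,A,k)=q/c_{k,m}$. The expression in parentheses in (8) is then at most $m/(m-k)$. A constant replacing $1/c_k$ must therefore be at least $(m-k)/(mc_{k,m})$, which tends to $1/c_k$. ∎

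### B.4 Section 4

**Proof of Theorem 3.** Put
$$
a_s=a+(1-a)\frac{\gamma s}{mw}=\frac{q-\gamma(m-s)/m}{w}\in(0,1).
$$
The equality follows from $(1-a)(1-\gamma)=1-q$.

Suppose $\theta_i=0$ for all $i>s$. By (11), the denominator in (9) equals
$$
\mathbb P_\theta(R>0)-\gamma(m-s)/m.
$$
It is at most $w$, and it tends to $w$ uniformly on $\Theta_{s,L}$ as $L\to\infty$. Every selected null is miscovered, because $U_i\le0$. Subtracting the contribution of the nulls from the FCR gives
$$
\mathbb E_\theta\left[\frac{\sum_{i\le s}S_i1\{\theta_i\ge U_i\}}{1\vee R}\right]\le a_sw\qquad\text{for every }U\in\mathcal U.\tag{14}
$$

*Lower bound.* Let $z_*=z(a_s)$ and $\rho=\Phi(z_*)/\phi(z_*)$, where $\phi$ is the standard normal density. Define
$$
H(y)=\mathbb E(y+Z)_++\rho\{1-\Phi(y)\}.
$$
Then $H'=\Phi-\rho\phi$, and $\Phi/\phi$ is strictly increasing. So $H$ is minimized at $z_*$, where it equals $\psi(a_s)+\rho a_s$.

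Draw $\theta_1,\dots,\theta_s$ independently from $N(-L^2,L^2)$, and set the other parameters to zero. Given all the data, $\theta_i$ is normal with some mean $\mu_i$ and variance $\sigma^2=L^2/(1+L^2)$. Therefore, for each selected $i\le s$,
$$
\mathbb E\big[(U_i-\theta_i)_++\sigma\rho\,1\{\theta_i\ge U_i\}\mid X\big]=\sigma H\Big(\frac{U_i-\mu_i}\sigma\Big)\ge\sigma\{\psi(a_s)+\rho a_s\}.
$$
Multiply by $S_i/(1\vee R)$, sum over $i\le s$ and take expectations. Let $b_L$ and $w_L$ be the prior means of the numerator and denominator in (9). Using (14), we obtain
$$
b_L+\sigma\rho a_sw\ge\sigma\{\psi(a_s)+\rho a_s\}\,w_L.
$$
The prior probability of $\theta\notin\Theta_{s,L}$ is at most $s\{1-\Phi(L-1)\}$. In particular $w_L\to w$. Since $\sigma\to1$, it follows that $\liminf_Lb_L\ge w\,\psi(a_s)$.

Because $U_i\le0$ on $\mathcal S$, the numerator in (9) is at most $\sum_{i\le s}|\theta_i|$. This sum has prior second moment $O(L^4)$. By the Cauchy–Schwarz inequality, parameters outside $\Theta_{s,L}$ contribute $o(1)$ to $b_L$. The supremum of the numerator over $\Theta_{s,L}$ is thus at least $w\psi(a_s)-o(1)$. The denominator is at most $w$, so $\mathcal E_s(U)\ge\psi(a_s)$.

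*Upper bound.* Proposition 1 gives $U^{\mathrm h}\in\mathcal U$. Write $X_i=\theta_i+Z_i$. Let $R_0$ be the number of BH rejections when the first $s$ p-values are set to zero. It satisfies $R_0\ge s$ and is independent of $Z_1,\dots,Z_s$.

Take any sequence $\theta\in\Theta_{s,L}$ with $L\to\infty$, and hold the $Z_i$ fixed. Eventually all $s$ signals have $P_i\le\gamma/m$, so they are selected and $R=R_0$. By (3),
$$
U_i^{\mathrm h}\le X_i+z\big((1-a)\gamma/m\big).\tag{15}
$$
Hence $U_i^{\mathrm h}\to-\infty$ for $i\le s$, and the factor $\Phi(c-U_i^{\mathrm h})$ in (3) tends to one. It follows that
$$
U_i^{\mathrm h}-\theta_i\longrightarrow Z_i+z\big(a+(1-a)\gamma R_0/m\big).
$$
The bound (15) justifies dominated convergence, which gives
$$
\mathcal E_s(U^{\mathrm h})=\frac1w\,\mathbb E\left[\frac s{R_0}\,\psi\Big(a+(1-a)\frac{\gamma R_0}m\Big)\right],\qquad\mathbb E\frac s{R_0}=w.\tag{16}
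$$
The stated upper bound follows from $R_0\ge s$.

*Uniform convergence.* It suffices to show that $\mathcal E_s(U^{\mathrm h})-\psi(a_s)\to0$ along every sequence with $m\to\infty$ and $s/m\to\delta\in[0,1]$.

Suppose $\delta=0$. If $a>0$, both bounds in the theorem tend to $\psi(a)$. If $a=0$, put $p=\gamma s/m$. The gap between the two bounds is at most $z(p)-z(p/w)$. This tends to zero, because $p\to0$ and $1-\gamma\le w\le1$.

Suppose $\delta>0$. Let $N_0(\tau)$ count the null p-values that are at most $\tau$, so that $R_0=s+N_0(\gamma R_0/m)$. By the Glivenko–Cantelli theorem, $\sup_\tau|N_0(\tau)-(m-s)\tau|/m\to0$ in probability. Hence $R_0/m=s/(mw)+o_p(1)$. The argument of $\psi$ in (16) is therefore $a_s+o_p(1)$, and it stays in a compact subset of $(0,1)$. Bounded convergence in (16) completes the proof. ∎
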